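# How Error Compensation Reshapes the Gradient Histogram in Top-k Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ sparsification with error compensation (TopK-SGD) compresses the sum of the gradient and an accumulated residual. Distribution-based analyses assume that this sum has a bell shaped histogram, although the algorithm itself produces it. We ask how wide its histogram can become when only the histogram of the gradients is known. We determine the largest possible value of every order statistic by a recursion of isotonic regressions. The answer is exact for gradients weakly majorized by given histograms. For gradients that all have exactly one histogram, it is correct up to an additive logarithmic term whose leading constant is optimal. Consequently, the residual entries are $O(d/k)$, uniformly in $d$ and $k$, if and only if the coordinate law satisfies $\mathbb E|X|\ln^+|X|<\infty$. We also show that no bell shaped gradient law guarantees the contraction factor $(1-k/d)^2$ of Shi et al. (2019). Nevertheless, the compression term that they derived from it can be reduced by a further factor of about $\pi^2/4$ with no assumption on shape.

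## 1 Introduction

Gradient sparsification lets each of $P$ workers send only $k$ of its $d$ gradient coordinates per iteration and keep the rest for later. With learning rate $\eta$ and local stochastic gradients $g_t^p$, TopK-SGD runs

$$
x_{t+1}=x_t-\frac{\eta}{P}\sum_{p=1}^P\mathrm{Top}_k(u_t^p),\qquad u_t^p=g_t^p+\epsilon_t^p,\qquad \epsilon_{t+1}^p=u_t^p-\mathrm{Top}_k(u_t^p),\tag{1}
$$

where $\epsilon_0^p=0$ and $\mathrm{Top}_k$ keeps $k$ entries of largest magnitude. Write $c=d/k$ for the compression ratio and $\|\cdot\|$ for the $\ell_2$-norm. The standard analyses (Stich et al., 2018; Karimireddy et al., 2019) use

$$
\|u-\mathrm{Top}_k(u)\|^2\le(1-\delta)\|u\|^2\tag{2}
$$

with $\delta=1/c$. Random selection, $\mathrm{Rand}_k$, satisfies the same bound in expectation.

To separate the two operators, Shi et al. (2019) measured the histograms of $u_t^p$ and found them bell shaped. Under an assumption on that shape, they obtained (2) with $1-\delta=(1-k/d)^2$. They also observed that these histograms are wider than those of uncompressed SGD, and suggested residual accumulation as the cause.

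This observation raises a question: *given the histogram of the gradients, how wide can the histogram of $u_t$ become, and must it keep its shape?* A histogram does not say which coordinate receives which value. A coordinate that keeps receiving large values is soon sent, unless even larger coordinates shield it. We solve the resulting worst-case problem.

**Contributions.** (1) We compute the exact maximum of every order statistic of $u_t$, and of every sum of consecutive order statistics, when the gradients are weakly majorized by prescribed histograms. Top-$k$ is minimax optimal for all these quantities at once (Theorems 1 and 2). (2) We show that permuting one fixed gradient attains the maximum of each order statistic up to $3+\ln c$ times the largest gradient entry, and that the term $\ln c$ is necessary (Theorem 3). (3) We derive a necessary and sufficient tail condition for residual entries of order $c$, show that a bell shape need not be inherited, and give a sharp residual bound for the convergence analysis (Theorems 4–6).

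## 2 Related Work

**Gradient Sparsification.** Berg Thomsen et al. (2025; 2026) give tight convergence rates over the class of all compressors satisfying (2), so improving on them requires more information about the operator. Sahu et al. (2021) point out that the error of Top-$k$ builds up over time, and advocate a hard threshold. Our results quantify the worst build-up at every rank.

**Gradient Distribution.** Shi et al. (2019) and Beznosikov et al. (2020) study one application of $\mathrm{Top}_k$ to an input of prescribed shape. We prescribe the shape of the gradients and follow the whole recursion.

**Cup Games and Scheduling.** The closest earlier result is the zeroing game of Dietz & Sleator (1987). In our notation it treats $k=1$ and $\|g_t\|_1\le1$, and bounds the largest entry by $1+\sum_{j<d}1/j$. Kuszmaul (2020) determines the order of the backlog in a multi-processor variant. Our estimate (5) adapts the averaging argument used for these games. Theorems 1–3 treat arbitrary histograms and all ranks, where that argument is no longer exact. In networked control, Walsh et al. (2002) analyze largest-error-first and static scheduling together, and Liu & Fridman (2012) apply Wirtinger's inequality to sampling errors.

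**Rearrangements.** Lemma 1 is the diagonal case of a classical singular value inequality (see Mirsky, 1960). Isotonic regression (Barlow et al., 1972) also describes sticky particles (Brenier & Grenier, 1998). Adding oppositely ordered vectors and sorting is a known balancing heuristic (Hsu, 1984), and resembles the scheme of Brenier (1984). Theorem 3 compares these two dynamics while the largest entries are being deleted.

## 3 Study on Compensated Gradients

### 3.1 Sorted Profiles

We fix one worker and drop its index. The *profile* $v^*$ of $v\in\mathbb R^d$ lists its magnitudes in nonincreasing order, with $v_i^*=0$ for $i>d$. It encodes the histogram of magnitudes, and is the vector $\pi$ of Shi et al. before normalization. Let

$$[v]_n=(v_n^*,\dots,v_1^*)$$

list the $n$ largest magnitudes in *nondecreasing* order. We write $a\preceq b$ if every prefix sum of $a$ is at most the corresponding prefix sum of $b$. The symbol $\le$ and the addition of scalars act entrywise.

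For a profile $\gamma$, put $S(m)=\sum_{i\le m}\gamma_i$. Call $g$ *$\gamma$-admissible* if $\sum_{i\le m}g_i^*\le S(m)$ for all $m$. This is weak majorization. The admissible set is convex and contains every vector with profile $\gamma$.

However ties are broken, Top-$k$ shifts the profile:

$$\epsilon^*_{t+1,i}=u^*_{t,i+k}.\tag{3}$$

The effect of adding a gradient is described next.

**Lemma 1.** *The vector $(v+g)^*-v^*$ is a convex combination of signed permutations of $g$.*

*Proof.* Split $[0,1]$ into finitely many intervals on which the signs and the magnitude order of the entries of $v+\tau g$ are fixed. On each interval, the derivative of $(v+\tau g)^*$ is a signed permutation of $g$. Integrate over $\tau$. ∎

For $b\in\mathbb R^n$, the isotonic regression $\mathrm{Iso}(b)$ is the vector whose prefix sums are the greatest convex minorant of those of $b$ on $\{0,\dots,n\}$. Thus it is the $\preceq$-greatest nondecreasing vector $a$ with $a\preceq b$. The map is continuous, preserves $\preceq$, commutes with adding a scalar, and takes $O(n)$ time to compute.

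**Lemma 2.** *Let $e\in\mathbb R^n$ be nonnegative and nondecreasing, and let $a=\mathrm{Iso}(e+\gamma_{1:n})$.*

*(i) If $[v]_n\preceq e$ and $g$ is $\gamma$-admissible, then $[v+g]_n\preceq a$.*

*(ii) The vector $a-e$, padded with zeros, is nonnegative and $\gamma$-admissible.*

*Proof.* (i) By Lemma 1, any $m$ entries of $(v+g)^*-v^*$ sum to at most $S(m)$. Hence $[v+g]_n\preceq e+\gamma_{1:n}$, and the left side is nondecreasing.

(ii) Consider a block between consecutive contact points of the minorant. There $a$ is constant, so $a-e$ is nonincreasing. Its prefix sums within the block are at most those of $\gamma$, and the totals agree. Its last entry is therefore at least the corresponding entry of $\gamma$, which gives nonnegativity. Also, any $j$ of its entries sum to at most the first $j$ entries of $\gamma$ in the block. Summing over blocks gives admissibility. ∎

### 3.2 Theoretical Analysis and Results

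**The exact envelope.** Allow a different profile $\gamma^t$ and a different count $0\le k_t\le d$ at each iteration. To study rank $r$ at time $T$, we follow the $n_t$ largest entries.

> **Algorithm 1** (Envelope)
>
> **Input:** profiles $\gamma^0,\dots,\gamma^T$, counts $k_0,\dots,k_{T-1}$, and a rank $1\le r\le d$.
>
> 1. Set $n_t=\min\{d,\ r+k_t+\dots+k_{T-1}\}$ for $0\le t\le T$, and $e_0=0\in\mathbb R^{n_0}$.
> 2. For $t=0,\dots,T$, perform steps 3 and 4.
> 3. Set $a_t=\mathrm{Iso}(e_t+\gamma^t_{1:n_t})$.
> 4. If $t<T$, form $e_{t+1}$ by deleting the last $k_t$ entries of $a_t$ and prepending zeros to reach length $n_{t+1}$.
> 5. Return $a_T\in\mathbb R^r$.

Since $n_t=\min\{d,n_{t+1}+k_t\}$, equation (3) shows that the operation in step 4 maps $[u_t]_{n_t}$ to $[\epsilon_{t+1}]_{n_{t+1}}$. It also preserves $\preceq$. Induction with Lemma 2(i) gives $[u_t]_{n_t}\preceq a_t$ for all admissible gradients.

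Conversely, place $a_t-e_t$ on the $n_t$ largest residual coordinates, taken in nondecreasing order, and put zeros elsewhere. This gradient is admissible and nonnegative by Lemma 2(ii). Those coordinates remain the $n_t$ largest, so induction gives $[u_t]_{n_t}=a_t$.

For any other rule that resets at most $k_t$ coordinates, (3) holds with $\ge$. The same placement then gives $[u_t]_{n_t}\ge a_t$. We have proved the following.

**Theorem 1.** *For $1\le m\le r$, the maximum of*

$$u^*_{T,r-m+1}+\dots+u^*_{T,r}$$

*over all sequences in which $g_t$ is $\gamma^t$-admissible equals $a_{T,1}+\dots+a_{T,m}$. One sequence attains it for all $m$. Against gradients that may depend on the current residual, no rule for selecting $k_t$ coordinates guarantees a smaller value.*

The upper bound holds along every trajectory, with $\gamma^t=g_t^*$. It therefore covers threshold operators such as $\mathrm{Gaussian}_k$ of Shi et al., using the counts that they actually send.

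**A fixed histogram.** From now on, $\gamma^t=\gamma$, $k_t=k$, and $c=d/k\ge2$ is an integer. Let $E_r$ be the supremum of $u^*_{t,r}$ over all times and all admissible sequences. Define

$$
\theta=\frac{\|\gamma\|_1}{k},\qquad y_i=\frac{S(k\lceil i/k\rceil)}{k}\quad(1\le i\le d),\qquad H_r=\sum_{j\ge0:\ r+jk\le d}\frac{S(r+jk)}{r+jk}.\tag{4}
$$

The vector $y$ is the cumulative sum of the gradient profile, sampled every $k$ entries and divided by $k$. Appendix A.1 shows that it is the extremal steady state.

**Theorem 2.** *(a) Every admissible sequence satisfies $[u_t]_d\preceq y$, and some admissible sequence has $[u_t]_d\to y$.*

*(b) Take $T\ge c$ and $t_0=T-\lceil(d-r)/k\rceil$. Then $E_r$ is the first entry returned by Algorithm 1 when it is continued from $a_{t_0}=y$. In particular, $E_r$ can be computed in $O(cd)$ time.*

*(c) We have*

$$H_r\le E_r\le H_r+\theta.\tag{5}$$

**Gradients with exactly the given histogram.** The extremal gradients above average some entries of $\gamma$, which changes the histogram. Let $E_r^{\mathrm{perm}}$ be the supremum of $u^*_{t,r}$ when every $g_t$ must be a permutation of $\gamma$.

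Rounding each iteration separately could lose order $c\gamma_1$, which is as large as $E_r$ itself. Appendix A.2 shows that the errors do not accumulate in this way. Entries that overtake one another form clusters of range at most $\gamma_1$, and further loss occurs only when a deletion cuts a cluster.

**Theorem 3.** *If $\gamma_d>0$, then for every rank $r$,*

$$E_r-(3+\ln c)\gamma_1\le E_r^{\mathrm{perm}}\le E_r.\tag{6}$$

*For every $c\ge2$ there is such a profile, with $k=1$, for which $E_1-E_1^{\mathrm{perm}}\ge(\ln c-4)\gamma_1$.*

### 3.3 Consequences for TopK-SGD

Let $X$ be a coordinate law with $\mathbb E|X|<\infty$ and no atom at zero. Let $Q(v)$, $0<v<1$, be the nonincreasing quantile function of $|X|$, and put

$$I(v)=\int_0^vQ(s)\,ds,\qquad \Lambda=\int_0^1\frac{I(v)}v\,dv=\int_0^1Q(v)\ln\frac1v\,dv.$$

It is classical that $\Lambda<\infty$ if and only if $\mathbb E|X|\ln^+|X|<\infty$ (Bennett & Sharpley, 1988, Section 4.6).

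**Width of the residual.** Discretize the law by $\gamma_i=d\int_{(i-1)/d}^{i/d}Q$. By (3), the supremum of $\|\epsilon_t\|_\infty$ over all times and all sequences of permutations of $\gamma$ is $D=E_{k+1}^{\mathrm{perm}}$. Since $H_{k+1}/c$ approximates the integral $\Lambda$, inequalities (5) and (6) give a dichotomy, proved in Appendix A.3.

**Theorem 4.** *We have*

$$D\le c\,(\Lambda+\mathbb E|X|)\qquad\text{and}\qquad\liminf_{c\to\infty}\ \inf_{k\ge1}\ D/c\ge\Lambda.$$

*Hence $D/c$ is bounded over all $c$ and $k$ if and only if $\mathbb E|X|\ln^+|X|<\infty$. If $\mathbb EX^2=\sigma^2$, then $D\le\sqrt5\,c\,\sigma$. The upper bounds hold for all admissible sequences.*

This separates $\mathrm{Top}_k$ from $\mathrm{Rand}_k$ under the same assumption on the gradients. With $g_t=\gamma$, the first residual coordinate of $\mathrm{Rand}_k$ has expectation tending to $(c-1)\gamma_1$. That is of order $c\sqrt{\ln d}$ for a Gaussian law, and of order $c\,d^{1/\alpha}$ for a power tail of index $\alpha>1$. For $\mathrm{Top}_k$, the worst case is of order $c$ for both laws.

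**The bell shape need not be inherited.** Call the law bell shaped if $|X|$ has a nonincreasing density on $(0,\infty)$. Here we discretize it at $c$ quantile levels: all $k$ entries in block $j$ of $\gamma$ equal $c\int_{(j-1)/c}^{j/c}Q$.

At each iteration, give $\gamma_i$ to the $i$-th smallest residual coordinate. Step 1 of Appendix A.2 shows that $[u_t]_d\to y$, whose $j$-th block equals $cI(j/c)$. Since $I$ is increasing,

$$
\lim_{t\to\infty}\frac{\|\mathrm{Top}_k(u_t)\|^2}{\|u_t\|^2}=\frac{I(1)^2}{\sum_{j=1}^cI(j/c)^2}\le\frac1c\,\frac{I(1)^2}{\int_0^1I^2}.\tag{7}
$$

For a bell shaped law, $Q$ is convex and $Q(1^-)=0$, so $Q(v)/(1-v)$ is nonincreasing. It follows that $I(v)/I(1)\ge2v-v^2$. The square of the right side integrates to $8/15$, so (7) is at most $15/(8c)$. This is less than $2/c-1/c^2$ when $c\ge9$.

**Theorem 5.** *For every bell shaped law and every $c\ge9$, there is a sequence of permutations of this profile such that*

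$$\|u_t-\mathrm{Top}_k(u_t)\|^2>(1-k/d)^2\|u_t\|^2\quad\text{for all sufficiently large }t.$$

Thus the assumption that Shi et al. place on $u_t$ cannot be moved to the gradients.

**Convergence Bound of TopK-SGD.** The convergence proof needs only the average of $\|\epsilon_t\|^2$, which we can bound without (2). The proof is in Appendix A.4.

**Theorem 6.** *(a) Every admissible sequence satisfies $\|\epsilon_t\|^2\le2d\theta^2$, and some admissible sequence has $\lim_t\|\epsilon_t\|^2\ge d\theta^2/8$.*

*(b) For arbitrary gradients,*

$$
\sum_{t=0}^{T}\|\epsilon_t\|^2\le W_c^2\sum_{t=0}^{T-1}\|g_t\|^2,\qquad W_c=\frac1{2\sin\frac{\pi}{4c-2}}\sim\frac{2c}{\pi},\tag{8}
$$

*and no smaller constant is valid for all $T$.*

*(c) Let $f\ge f^*$ be $L$-smooth. Suppose that $\frac1P\sum_pg_t^p$ is conditionally unbiased for $\nabla f(x_t)$ and that $\mathbb E\|g_t^p\|^2\le G^2$. With $\eta=1/\sqrt T$,*

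$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-f^*)+LG^2}{\sqrt T}+\frac{W_c^2L^2G^2}{T}.\tag{9}
$$

By (a), the worst residual energy depends on the histogram only through its mean magnitude, up to a factor of 16. In (9), the coefficient of $L^2G^2/T$ is about $0.405c^2$. It is about $4c^2$ in Karimireddy et al. (2019), and about $c^2$ under the shape assumption of Shi et al. (2019). Our sharpness claim concerns (8), not the rate (9).

## 4 Numerical Results

The values below are evaluations of our formulas. No training experiments were run.

**Exact envelopes.** Take $k=1$. For $\gamma=(1,0,\dots,0)$, every isotonic regression after $t_0$ returns a constant vector, and $E_r=1+\sum_{j=r}^{d-1}1/j$. At $r=1$ this is the Dietz–Sleator value. For the uniform profile $\gamma_i=d+1-i$, no entries are averaged, and $E_r=(d-r+1)d$. Here $E_1=d^2$, whereas the two sides of (5) are asymptotic to $3d^2/4$ and $5d^2/4$.

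**The scale of ResNet-50.** For a standard Gaussian profile with $d=2.5\times10^7$ and $c=1000$, we have $\gamma_1<6$ and $E_1\ge c\,\mathbb E|X|>797$. The gap in (6) is below 60.

**Three bell shaped laws.** Table 1 describes the steady state of Theorem 5 as $c\to\infty$. Its last two columns are $I(1)^2/\int I^2$ and $\int I^2/\mathbb EX^2$.

*Table 1: Steady states reached by permuting one gradient. Here $\varphi$ is the standard normal density, and $\delta$ is the fraction of energy sent.*

| Law | $I(v)$ | $\int_0^1I^2$ | $c\delta$ | $\lVert\epsilon\rVert^2/(c^2\lVert g\rVert^2)$ |
|---|---|---|---|---|
| Uniform | $v-v^2/2$ | $2/15$ | $15/8$ | $0.400$ |
| Gaussian | $2\varphi(Q(v))$ | $2/(\pi\sqrt3)$ | $\sqrt3$ | $0.368$ |
| Laplace | $v(1-\ln v)$ | $17/27$ | $27/17$ | $0.315$ |

Gaussian histograms already reach more than 90% of the unrestricted worst case $4/\pi^2$. Assuming them can therefore improve the constant in (8) by less than 10% for large $c$.

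## 5 Conclusion

We determined how far error compensation can widen a given gradient histogram under Top-$k$ sparsification. The worst case at every rank is computed by repeated isotonic regression, and permutations of one gradient attain it up to a necessary logarithmic term. An $L\log L$ moment of the gradient governs the largest residual entry, and its first moment governs the residual energy. These results concern the worst assignment of values to coordinates over time. The bell shapes measured in practice must therefore rely on how successive gradients are related, which their histograms do not record.

## A Appendix

### A.1 Proof of Theorem 2

(a) Let $e=(0,\dots,0,y_1,\dots,y_{d-k})\in\mathbb R^d$. On the $j$-th block of $k$ indices, $e+\gamma$ is nonincreasing with mean $S(jk)/k$. Its prefix sums are therefore at least those of $y$, with equality at multiples of $k$. Since $y$ is nondecreasing and constant on blocks, $\mathrm{Iso}(e+\gamma)=y$. Lemma 2(i) and induction give $[\epsilon_t]_d\preceq e$ and $[u_t]_d\preceq y$.

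Now suppose $\epsilon_t\ge0$ and $[\epsilon_t]_d\ge\lambda e$ with $0\le\lambda\le1$. Initially this holds with $\lambda=0$. In nondecreasing order of the residual, add the gradient $\lambda(y-e)+(1-\lambda)\theta/c$. It is admissible, because $y-e$ is the block average of $\gamma$ and $\theta/c$ is its overall average. As $y\le\theta$,

$$[u_t]_d\ge\lambda y+(1-\lambda)\theta/c\ge\big(\lambda+(1-\lambda)/c\big)y.$$

Repeating drives $\lambda$ to 1. Together with $\|u_t\|_1\le\|y\|_1$, this gives $[u_t]_d\to y$.

(b) Prepending zero gradients lets us assume that the target time $T$ is as large as we wish. The time $t_0$ is the last one with $n_t=d$. The upper bound follows by starting the induction of Theorem 1 from $[u_{t_0}]_d\preceq y$. For the lower bound, bring $[u_{t_0}]_d$ arbitrarily close to $y$ by (a). Then use the attaining construction of Theorem 1 and the continuity of $\mathrm{Iso}$.

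(c) Let $A_m(v)=\frac1m\sum_{i\le m}v_i^*$. The triangle inequality, (3) and (a) give

$$
A_m(u_t)\le A_m(\epsilon_t)+\frac{S(m)}m,\qquad A_m(\epsilon_t)\le A_{\min\{m+k,d\}}(u_{t-1}),\qquad A_d(u_t)\le\theta.\tag{10}
$$

Iterating from $m=r$ yields $u^*_{t,r}\le A_r(u_t)\le H_r+\theta$.

For the lower bound, let $n$ run downward through the values $r+jk\le d$. At each iteration, add $S(n)/n$ to each of the $n$ largest residual coordinates. These gradients are admissible, and at the end $r$ coordinates have value $H_r$. ∎

### A.2 Proof of Theorem 3

The upper bound is immediate. For the lower bound, write $M=\gamma_1$ and fix $\xi>0$. All gradients and residuals below are nonnegative.

**Step 1: approaching the steady state.** Put $\underline y_i=\sum_{j\le\lceil i/k\rceil}\gamma_{jk}$. Then

$$0\le y_i-\underline y_i\le\sum_{j=1}^c(\gamma_{(j-1)k+1}-\gamma_{jk})\le M.$$

Give $\gamma_i$ to the $i$-th smallest residual coordinate. If $[u_{t-1}]_d\ge\lambda\underline y$ with $0\le\lambda\le1$, this coordinate of $u_t$ is at least

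$$\lambda\underline y_i+(1-\lambda)\gamma_d\ge\big(\lambda+(1-\lambda)\gamma_d/\underline y_d\big)\underline y_i.$$

Starting from $\lambda=0$, we obtain $\lambda\to1$. Hence $[u_{t_0}]_d\ge y-M-\xi$ for some $t_0$. If $\gamma$ is constant on blocks, then $\underline y=y$, and Theorem 2(a) gives $[u_t]_d\to y$, as used in Theorem 5.

This settles $r=d$. Otherwise, set $T=t_0+\lceil(d-r)/k\rceil$, and let $e_t,a_t$ be the vectors of Theorem 2(b). For $t>t_0$ we have $n_t=r+(T-t)k$.

**Step 2: a comparison sequence.** For $t>t_0$, give $\gamma_i$ to the $i$-th smallest of the $n_t$ largest residual coordinates. Place the remaining entries of $\gamma$ arbitrarily. Define

$$z_{t_0+1}=e_{t_0+1},\qquad w_t=\mathrm{sort}(z_t+\gamma_{1:n_t}),\qquad z_{t+1}=(w_t)_{1:n_t-k},$$

where sorting is nondecreasing. Sorting preserves entrywise inequalities, so induction gives

$$[u_t]_{n_t}\ge w_t-M-\xi.\tag{11}$$

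**Step 3: clusters stay narrow.** Let $n$ be the current length. For an index interval $B=\{p,\dots,q\}$, define

$$\omega(B)=\gamma_p-\gamma_{q+1}\ \text{ if }q<n,\qquad \omega(B)=\gamma_p\ \text{ if }q=n.$$

This weight is nonnegative and additive over adjacent intervals, and its total is $M$. Also, $\gamma_i-\gamma_j\le\omega(B)$ for $i,j\in B$.

We maintain a partition of the indices into intervals, called clusters, with the following invariant: *the maximum minus the minimum of the current vector on a cluster $B$ is at most $\omega(B)$.* Initially the clusters are singletons.

Let $C_1,\dots,C_N$ be the clusters of $z=z_t$, and put $v=z+\gamma_{1:n}$. For $i<j$,

$$v_i-v_j\le\gamma_i-\gamma_j,\qquad v_j-v_i\le z_j-z_i.$$

Let $\ell_\alpha$ and $h_\alpha$ be the minimum and maximum of $v$ on $C_\alpha$. The two inequalities and the invariant give

$$h_\alpha-\ell_\beta\le\omega(C_\alpha\cup\dots\cup C_\beta)\qquad(\alpha\le\beta).\tag{12}$$

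Call $(\alpha,\beta)$ a *crossing* if $\alpha<\beta$ and $h_\alpha>\ell_\beta$. For every crossing, erase all boundaries between $C_\alpha$ and $C_\beta$. At a surviving boundary, every entry on the left is at most every entry on the right. Hence $w_t$ is obtained by sorting within the new clusters.

Let $C_\alpha$ and $C_\beta$ lie in one new cluster $B$. We must show $h_\beta-\ell_\alpha\le\omega(B)$, and by (12) we may assume $\alpha<\beta$. Choose a minimal family of crossings $(\alpha_i,\beta_i)$, $1\le i\le m$, that covers the boundaries between $C_\alpha$ and $C_\beta$. Order it by left endpoint, and put $\beta_0=\alpha$ and $\alpha_{m+1}=\beta$.

Covering gives $\alpha_{i+1}\le\beta_i$ for $0\le i\le m$. Minimality gives $\beta_{i-1}<\alpha_{i+1}$ for $1\le i\le m$, since otherwise crossing $i$ would be redundant. The intervals $[\alpha_{i+1},\beta_i]$ are therefore disjoint, and they index clusters inside $B$. Using $h_{\alpha_i}>\ell_{\beta_i}$ and then (12),

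$$h_\beta-\ell_\alpha\le\sum_{i=0}^m(h_{\alpha_{i+1}}-\ell_{\beta_i})\le\omega(B).$$

So the invariant holds for $w_t$. When the last $k$ entries are deleted, restrict the partition to the remaining indices. No range increases and no surviving cluster loses weight, so the invariant holds for $z_{t+1}$.

**Step 4: cluster averages follow the envelope.** Let $\hat z_t$ and $\hat w_t$ replace each entry by its cluster average. The prefix sums of $\hat w_t$ equal those of $\hat z_t+\gamma_{1:n_t}$ at surviving boundaries, and are linear in between. A convex minorant lies below these chords, so

$$\hat w_t\succeq\mathrm{Iso}(\hat z_t+\gamma_{1:n_t}).$$

Thus $\hat z_t\succeq e_t-\Delta$ implies $\hat w_t\succeq a_t-\Delta$, for any scalar $\Delta$.

Deletion from length $n$ to $n'=n-k$ changes at most one surviving average. If it cuts the cluster $\{p+1,\dots,q\}$, where $p<n'<q$, Step 3 shows that the average drops by at most $M(q-n')/(q-p)$. For $p<m\le n'$, the $m$-th prefix sum therefore drops by at most

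$$M(q-n')\frac{m-p}{q-p}\le mM\frac{q-n'}q\le mM\frac kn.$$

Hence the deletion at time $t$ increases $\Delta$ by at most $Mk/n_t\le M/(T-t)$. We start with $\Delta=0$ at time $t_0+1$, and $T-t_0\le c$. It follows that

$$\hat w_T\succeq a_T-M\sum_{j=1}^{c-1}\frac1j\succeq a_T-M(1+\ln c).$$

Finally, $w_{T,1}\ge\hat w_{T,1}-M$ and $a_{T,1}=E_r$. Combining this with (11) and letting $\xi\to0$ proves (6).

**Step 5: the logarithm is necessary.** Take $k=1$, $d=c$ and $\gamma=(1,\zeta,\dots,\zeta)$ with $\zeta=1/(3d)$. Then $\theta\le4/3$, and (5) gives $E_1\ge\ln c$.

For permutations of $\gamma$, only one coordinate grows by more than $\zeta$. Therefore

$$\|\epsilon_{t+1}\|_\infty=u^*_{t,2}\le\|\epsilon_t\|_\infty+\zeta.$$

Put $b=\|\epsilon_T\|_\infty$. If $T<d$, then $b\le1/3$. Otherwise, each entry sent at a time $t\in\{T-d,\dots,T-1\}$ is at least $\|\epsilon_{t+1}\|_\infty\ge b-1/3$. These $d$ entries sum to at most $\|\epsilon_{T-d}\|_1+d\theta\le2d\theta$. Hence $b\le3$, and $E_1^{\mathrm{perm}}\le4$. ∎

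### A.3 Proof of Theorem 4

The function $\bar Q(v)=I(v)/v$ is nonincreasing, and $S(m)/m=\bar Q(m/d)$. Thus $\theta=c\,\mathbb E|X|$ and

$$c\int_{2/c}^1\bar Q\le H_{k+1}=\sum_{j=1}^{c-1}\bar Q\Big(\frac{jk+1}d\Big)\le c\Lambda.$$

The upper bound on $D$ follows from (5). Cauchy–Schwarz gives

$$\Lambda+\mathbb E|X|=\int_0^1Q(v)\Big(1+\ln\frac1v\Big)dv\le\sqrt5\,\sigma.$$

For the lower bound, note that $E_r^{\mathrm{perm}}$ is entrywise nondecreasing in $\gamma$. Indeed, a larger profile can copy the assignments of a smaller one rank by rank, and its sorted residual then remains at least as large. Apply (5) and (6) to the profile of $Q_K=\min\{Q,K\}$. This gives, for every $k$,

$$\frac Dc\ge\int_{2/c}^1\bar Q_K-\frac{K(3+\ln c)}c.$$

Let $c\to\infty$, and then $K\to\infty$ by monotone convergence. ∎

### A.4 Proof of Theorem 6

(a) By (10) and $S(m)\le k\theta$,

$$A_r(\epsilon_t)\le\theta+\sum_{j\ge1:\ r+jk\le d}\frac{k\theta}{r+jk}\le\theta\Big(1+\ln\frac dr\Big).$$

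Equivalently, $\epsilon_t^*\preceq b$, where $b_i=\theta\int_{i-1}^i\ln(d/s)\,ds$. Summation by parts gives $\|\epsilon_t\|^2\le\langle\epsilon_t^*,b\rangle$. Hence

$$\|\epsilon_t\|^2\le\|b\|^2\le\theta^2\int_0^d\ln^2(d/s)\,ds=2d\theta^2.$$

For the sequence of Theorem 2(a), concavity of $S$ gives

$$\lim_t\|\epsilon_t\|^2=k\sum_{j<c}\Big(\frac{S(jk)}k\Big)^2\ge d\theta^2\frac{(c-1)(2c-1)}{6c^2}\ge\frac{d\theta^2}8.$$

(b) We use the inequality of Fan et al. (1955): for real $s_0=0,s_1,\dots,s_N$,

$$4\sin^2\Big(\frac{\pi}{4N+2}\Big)\sum_{j=1}^Ns_j^2\le\sum_{j=1}^N(s_j-s_{j-1})^2,\tag{13}$$

with equality for $s_j=\sin\frac{j\pi}{2N+1}$.

Let $\rho_t=u_t^*-\epsilon_t^*$. Lemma 1 gives $\|\rho_t\|\le\|g_t\|$, and (3) gives

$$\epsilon^*_{t+1,i-k}=\epsilon^*_{t,i}+\rho_{t,i}\qquad(k<i\le d).$$

Partition $\{0,\dots,T\}\times\{1,\dots,d\}$ into maximal chains $(t,i),(t+1,i-k),\dots$. Each chain has at most $c$ members. It starts at $t=0$ or at $i>d-k$, and in both cases $\epsilon^*_{t,i}=0$. Each $\rho_{t,i}$ with $t<T$ occurs as an increment at most once. Apply (13) to every chain, with $N\le c-1$, and sum to obtain (8).

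For sharpness, put $s_j=\sin\frac{j\pi}{2c-1}$ and let block $j$ of $\gamma$ equal $s_j-s_{j-1}$, for $1\le j\le c$. These values are nonincreasing, and the last is zero. The sequence of Theorem 2(a) has $\|g_t\|\le\|\gamma\|$ and

$$\|\epsilon_t\|^2\to k\sum_{j<c}s_j^2=W_c^2\|\gamma\|^2.$$

(c) We follow the virtual iterate argument of Karimireddy et al. (2019). Let bars denote averages over workers, and put $\tilde x_t=x_t-\eta\bar\epsilon_t$. Then $\tilde x_{t+1}=\tilde x_t-\eta\bar g_t$. Smoothness and the inequality $2\langle a,b\rangle\ge\|b\|^2-\|a-b\|^2$ give

$$\mathbb Ef(\tilde x_{t+1})\le\mathbb Ef(\tilde x_t)-\frac\eta2\mathbb E\|\nabla f(x_t)\|^2+\frac{\eta^3L^2}2\mathbb E\|\bar\epsilon_t\|^2+\frac{\eta^2LG^2}2.$$

By convexity of the squared norm and (8), $\sum_{t<T}\mathbb E\|\bar\epsilon_t\|^2\le W_c^2G^2T$. Sum over $t<T$, divide by $\eta T/2$, and set $\eta=1/\sqrt T$ to obtain (9). ∎
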